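# Limits of Polynomial-Time Error Bounds for Strongly Monotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The first-order data at a feasible point of a strongly monotone variational inequality determine a smallest valid error bound. Assuming P ≠ NP, we study the factor by which deterministic polynomial-time error bounds must exceed it when the condition number κ is fixed. Under the hypotheses of Zhao and Huang, the best factor lies between κ and κ+1. For affine constraints and a globally strongly monotone Lipschitz mapping it is exactly $\frac12(\sqrt{\kappa^2+3}+\sqrt{\kappa^2-1})$, and if the mapping is also a gradient it is exactly $\frac12\sqrt{\kappa+3}$. One trust region subproblem attains these two values. With $k\ge1$ further evaluations of the mapping, and of its potential in the gradient case, they become $\Theta(1+\kappa/k)$ and $\Theta(1+\sqrt\kappa/k)$.

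**Keywords:** variational inequality, trust region subproblem, strongly monotone, error bound, hardness of approximation.

## 1. Introduction and symbols

Iterative methods for optimization and equilibrium problems are commonly stopped by an error bound. Such a bound should be valid, cheap to compute, and not much larger than necessary. This paper measures the conflict between the last two requirements.

Let $S=\{x\in\mathbb R^n\mid c_i(x)\le0,\ i=1,\dots,m\}$, with each $c_i$ convex and continuously differentiable. The variational inequality problem (*VIP*) asks for $x^*\in S$ with
$$\langle F(x^*),z-x^*\rangle\ge0,\qquad\forall z\in S.$$
For $x\in S$, Zhao and Huang [1] estimate $\|x-x^*\|$ through the subproblem
$$\Phi(x,\Delta)=\max\{\langle F(x),x-y\rangle-\tfrac12\langle B(y-x),y-x\rangle\mid y\in S(x),\ \|y-x\|\le\Delta\},$$
where $S(x)=\{y\mid c_i(x)+\langle\nabla c_i(x),y-x\rangle\le0,\ \forall i\}$. When $B=I$ and $\Delta>\|F(x)\|$, its step is
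$$p=P(x-F(x)\,|\,S(x))-x,$$
where $P(\cdot|A)$ is the projection on $A$. The subproblem depends on the *VIP* only through the *data*
$$D=\big(x,\ F(x),\ (c_i(x),\nabla c_i(x))_{i\le m}\big).$$
We ask whether any efficient computation can get a better bound from $D$.

Scale the modulus of strong monotonicity to 1 and fix a rational $\kappa>1$. We consider three classes of problems, in all dimensions.

- $\mathcal Z$ is the class of [1, Theorem 4]. The solution $x^*$ is a *KKT* point with multipliers $\lambda_i$, and for all $z\in S$,
$$\langle F(z)-F(x^*),z-x^*\rangle\ge\|z-x^*\|^2,$$
$$\|F(z)-F(x^*)\|\le L_1\|z-x^*\|,\qquad\|\nabla c_i(z)-\nabla c_i(x^*)\|\le L_2\|z-x^*\|,$$
where $L_1,L_2\ge0$ and $L_1+L_2\sum_i\lambda_i\le\kappa$.
- $\mathcal V$ consists of the problems with affine $c_i$ and with $F$ 1-strongly monotone and κ-Lipschitz on $\mathbb R^n$.
- $\mathcal G$ consists of the problems in $\mathcal V$ with $F=\nabla\varphi$.

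Thus $\mathcal G\subset\mathcal V\subset\mathcal Z$. For a class $\mathcal C$, the *optimal error bound* is
$$R_{\mathcal C}(D)=\sup\{\|x-x^*\|\mid x^*\text{ solves a problem in }\mathcal C\text{ with data }D\}.$$
It is the smallest valid bound that depends only on $D$.

Fix an integer $k\ge0$. A *$k$-estimator* is a deterministic algorithm that reads rational data $D$ and may ask for $F(z)$ at $k$ adaptively chosen rational points, feasible or not. In $\mathcal G$ it also receives $\varphi(z)-\varphi(x)$. We consider runs with rational answers, and require time polynomial in the length of $D$ and the answers. The output must be at least $\|x-x^*\|$ for every problem in $\mathcal C$ that agrees with $D$ and the answers.

The estimator has *factor* $a$ if its output never exceeds $aR_{\mathcal C}(D)$. Let $\rho_k(\mathcal C)$ be the infimum of the factors of $k$-estimators. If P ≠ NP, we obtain the following values, with absolute constants in Θ.

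| Class | $\rho_0$ | $\rho_k$ for $k\ge1$ |
|---|---|---|
| $\mathcal Z$ | between κ and $r_{\mathcal Z}:=\kappa+1$ | not considered |
| $\mathcal V$ | $r_{\mathcal V}:=\frac12(\sqrt{\kappa^2+3}+\sqrt{\kappa^2-1})$ | $\Theta(1+\kappa/k)$ |
| $\mathcal G$ | $r_{\mathcal G}:=\frac12\sqrt{\kappa+3}$ | $\Theta(1+\sqrt\kappa/k)$ |

Lemma 4 of [1] gives $\|x-x^*\|\le(\kappa+1)\|p\|$. So, unless P = NP, no polynomial-time choice of matrices, radii or merit functions built on $D$ can lower its factor by more than 1.

Bounds by the projection residual go back to Pang [2], their constants were sharpened in [3], and merit functions with linearized constraints appear in [4]. These works analyze particular formulas, whereas our lower bounds cover every estimator. The complexity question in [5] is a different one, concerning error bounds for linear inequality systems. Oracle lower bounds such as [6, 7] cannot give our results by themselves, because $R_{\mathcal C}(D)$ is a valid bound that needs no further evaluation. A gap between information and computation was found for control problems in [8]. We know of no earlier result of this type for error bounds of the *VIP*.

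We borrow two ingredients for the lower bounds: the inapproximability of norm maximization over polytopes [9, 10], and Nemirovsky's adaptively built tridiagonal matrices [6]. The new step is a family of feasible sets for which the optimal error bound depends on whether a given polytope contains a long vector.

Throughout, we translate so that $x=0$ and put
$$f=-F(0),\qquad s=\sqrt{\kappa^2-1},\qquad\mu=\kappa-1.$$
The closed unit ball is $\mathbb B$. A mapping is *admissible* if it satisfies the conditions on $F$ in the class under discussion, $\mathcal V$ or $\mathcal G$. Rational convex quadratic programs can be solved exactly in polynomial time [11]. Rounding an output upward with an arbitrarily small relative error does not affect $\rho_k$.

## 2. Properties of the optimal error bound

The results of this section need no complexity assumption.

**Theorem 1** For $\mathcal C\in\{\mathcal Z,\mathcal V,\mathcal G\}$,
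$$\|p\|\le R_{\mathcal C}(D)\le r_{\mathcal C}\|p\|.$$
Hence $r_{\mathcal C}\|p\|$ is a valid error bound and $\rho_0(\mathcal C)\le r_{\mathcal C}$.

**Proof.** The problem with mapping $z-f$ and the linearized constraints lies in $\mathcal G$, has data $D$, and is solved by $p$. This proves the first inequality.

Let $y$ solve a problem in $\mathcal C$ with data $D$. Put $w=F(y)+f$ and $b=\sum_i\lambda_i(\nabla c_i(y)-\nabla c_i(0))$. As in [1, Lemma 3], convexity, complementarity and $p\in S(0)$ give
$$\langle F(y),p-y\rangle\ge\sum_i\lambda_i\big[c_i(y)-c_i(0)-\langle\nabla c_i(y),p\rangle\big]\ge-\langle b,p\rangle.$$
Since $y\in S(0)$, we also have $\langle f-p,p-y\rangle\ge0$. Adding,
$$\langle w-p,y-p\rangle\le\langle b,p\rangle.\tag1$$
Therefore $\|y\|^2\le\langle w,y\rangle\le\langle p,y+w+b\rangle\le(\kappa+1)\|p\|\|y\|$, which settles $\mathcal Z$.

For affine constraints $b=0$. Then (1) places $p$ in the ball with diameter $[y,w]$, so
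$$2\|p\|\ge\|y+w\|-\|y-w\|.\tag2$$
By homogeneity assume $\|y\|=1$. The right side of (2) equals
$$\sqrt{1+\|w\|^2+2\langle w,y\rangle}-\sqrt{1+\|w\|^2-2\langle w,y\rangle}.$$
It decreases in $\|w\|\le\kappa$ and increases in $\langle w,y\rangle\ge1$. Hence it is at least $\sqrt{\kappa^2+3}-s=2/r_{\mathcal V}$.

In $\mathcal G$, the function $\varphi-\frac12\|\cdot\|^2$ is convex with a μ-Lipschitz gradient. By cocoercivity, $d=w-y$ satisfies $\|d\|^2\le\mu\langle d,y\rangle$. The Cauchy–Schwarz inequality now gives
$$\|y+w\|\ge\sqrt{4+\tfrac{\mu+4}{\mu}\|d\|^2}\ge\frac4{\sqrt{\mu+4}}+\|d\|.$$
So the right side of (2) is at least $2/r_{\mathcal G}$. ∎

**Theorem 2** For $k\ge1$,

1) $\rho_k(\mathcal V)\le1+\dfrac2{e^{k/(10\kappa)}-1}\le1+\dfrac{20\kappa}k$;

2) $\rho_k(\mathcal G)\le1+\dfrac{2\sqrt\kappa}{k+1}$.

**Proof.** 1) Starting at 0, use Tseng's iteration [12] with $\tau=1/(2\kappa)$:
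$$\bar z=P(z-\tau F(z)|S),\qquad z^+=\bar z-\tau(F(\bar z)-F(z)).$$
The vector $z-z^+-\tau F(\bar z)$ is an outer normal to $S$ at $\bar z$, so $\langle z-z^+,\bar z-x^*\rangle\ge\tau\|\bar z-x^*\|^2$. Also $\|z^+-\bar z\|\le\frac12\|z-\bar z\|$. Thus
$$\begin{aligned}\|z^+-x^*\|^2&\le\|z-x^*\|^2-\tfrac34\|z-\bar z\|^2-\tfrac1\kappa\|\bar z-x^*\|^2\\&\le\Big(1-\frac1{\kappa+4/3}\Big)\|z-x^*\|^2.\end{aligned}$$
Since $F(0)$ is known, $k$ evaluations allow at least $k/2$ steps. The last iterate $z$ satisfies $\|z-x^*\|\le\varepsilon\|x^*\|$ with $\varepsilon=e^{-k/(10\kappa)}$. The output $\|z\|/(1-\varepsilon)$ lies between $\|x^*\|$ and $\frac{1+\varepsilon}{1-\varepsilon}\|x^*\|$, and $\|x^*\|\le R_{\mathcal V}(D)$.

2) Normalize $\varphi(0)=0$. Nesterov's method [13, Theorem 2] uses rational operations and projections on $S$ to produce points $x_0=0,x_1,\dots,x_k$ such that
$$\varphi(x^*)\le\sum_{i=0}^k\theta_i\big[\varphi(x_i)+\langle\nabla\varphi(x_i),z-x_i\rangle\big]+\omega\|z\|^2,\qquad\forall z\in S,\tag3$$
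where $\theta_i=\frac{2(i+1)}{(k+1)(k+2)}$ and $\omega=\frac{2\kappa}{(k+1)(k+2)}$. From these points we build a minorant of φ that belongs to the class and has the same data. We use conjugation, as in smooth convex interpolation [14].

Put $\psi(z)=\frac12\|z\|^2-\langle f,z\rangle$ and $h=\varphi-\psi$. Then $h$ is convex, $\nabla h$ is μ-Lipschitz, and $h\ge h(0)=0$. Let $l(z)=\langle a,z\rangle-c$ be the θ-average of the tangent planes of $h$ at the $x_i$, and define
$$\tilde h(z)=\max_{0\le\lambda\le1}\Big\{\lambda l(z)+\frac{\lambda(1-\lambda)\|a\|^2}{2\mu}\Big\}.$$
The conjugate $h^*$ is $(1/\mu)$-strongly convex, with $h^*(0)=0$ and $h^*(a)\le c$. Hence $h^*(\lambda a)\le\lambda c-\lambda(1-\lambda)\|a\|^2/(2\mu)$, and therefore
$$\max\{0,l\}\le\tilde h\le h.\tag4$$
If $a=0$, then $\tilde h=0$. Otherwise
$$\nabla\tilde h(z)=P\big(\tfrac12+\mu l(z)/\|a\|^2\,\big|\,[0,1]\big)\,a,$$
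which is μ-Lipschitz. By (4), $\nabla\tilde h(0)=0$.

So $\tilde\varphi=\psi+\tilde h$ defines a problem in $\mathcal G$ with data $D$, and its minimizer $\tilde x$ on $S$ satisfies $\|\tilde x\|\le R_{\mathcal G}(D)$. At most three convex quadratic programs find $\tilde x$, one for each piece of $\tilde h$. By strong convexity, (3) and (4),
$$\tfrac12\|x^*-\tilde x\|^2\le\tilde\varphi(x^*)-\tilde\varphi(\tilde x)\le\varphi(x^*)-\psi(\tilde x)-l(\tilde x)\le\omega\|\tilde x\|^2.$$
The output $(1+\sqrt{2\omega})\|\tilde x\|$ is therefore valid and has the required factor. ∎

The value $\Phi$ is less informative than the step. For $S=(-\infty,\delta]$ with $0<\delta<1$, $F(z)=z-1$ and $B=\Delta=1$, we have $\Phi=\delta-\delta^2/2$. The bound of [1, Theorem 4] then has order $\sqrt\delta$, while $R_{\mathcal Z}(D)\le(\kappa+1)\delta$.

## 3. Lower bounds for all estimators

We begin with three lemmas. The first is a version of the known hardness of norm maximization [9, 10], and we prove the form that we need.

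**Lemma 1** Fix $\gamma>0$, $\eta\in(0,1)$ and an integer $\ell\ge1$. Given rational inequalities defining a polytope $Q$ with $0\in Q\subseteq\gamma\mathbb B$, it is NP-hard to distinguish the following cases.

(Y) $Q$ contains $(1-\eta)\gamma\xi_1,\dots,(1-\eta)\gamma\xi_\ell$ for some orthonormal vectors $\xi_i$.

(N) $Q\subseteq\eta\mathbb B$.

Here η is taken small enough that $\eta<(1-\eta)\gamma$.

**Proof.** A label cover instance is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. Let val be the largest fraction of edges that a labeling satisfies. By [15, 16], for each $\varepsilon\in(0,1)$ there are finite alphabets for which distinguishing $\mathrm{val}=1$ from $\mathrm{val}\le\varepsilon$ is NP-hard. Take $\varepsilon=(\eta/\gamma)^2$. By repeating all edges equally often, assume that there are $H^2$ edges, with $H$ an integer.

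For $z_e\in\mathbb R^\Sigma$, let $\pi_ez_e\in\mathbb R^{\Sigma'}$ be obtained by summing over the fibers of $\pi_e$. Let $C$ be the cone of nonnegative arrays $z=(z_e)$ such that

- all $z_e$ have the same coordinate sum, written $\tau(z)/H$;
- $z_e$ depends only on the left end of $e$;
- $\pi_ez_e$ depends only on the right end of $e$.

If $\tau(z)=1$, label the vertices independently according to the distributions $Hz_e$ and $H\pi_ez_e$. Edge $e$ is satisfied with probability $H^2\|\pi_ez_e\|^2\ge H^2\|z_e\|^2$. Averaging over the edges gives $\|z\|^2\le\mathrm{val}$. Hence $\|z\|\le\tau(z)\sqrt{\mathrm{val}}$ on $C$. If $\mathrm{val}=1$, a satisfying labeling gives $z\in C$ with $\|z\|=\tau(z)=1$.

Choose a rational $\gamma'\in[(1-\eta)\gamma,\gamma]$. Then
$$Q=\Big\{(z^1,\dots,z^\ell)\in C^\ell\ \Big|\ \sum_i\tau(z^i)\le\gamma'\Big\}$$
has the stated properties. ∎

We now turn $Q$ into data for a *VIP*. Take η rational. Fix $\beta\ge0$ and a rational polytope $U$ of fixed dimension with $\beta\mathbb B\subseteq U\subseteq(\beta+\eta)\mathbb B$. Define
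$$T=\{z=(t,u,v)\mid t\ge1,\ u\in tU,\ v\in(t-1)Q\}.$$
Scaling the right sides of the inequalities for $U$ and $Q$ gives a rational description $T=\{z\mid Az\le b\}$. This set contains $e_0=(1,0,0)$. We identify vectors in one block with their extensions by zero.

One more coordinate makes the origin feasible. For $f_0\in\{0,e_0\}$ and $K=9\kappa^2$, let $D$ be the data
$$S=\{(z,\zeta)\mid\eta Az\le\zeta b,\ 0\le\zeta\le\eta\},\qquad x=0,\qquad F(0)=-(f_0,K/\eta).\tag5$$

**Lemma 2** The solution of every problem in $\mathcal V$ with data (5) lies in $T\times\{\eta\}$. In case (N),
$$R_{\mathcal G}(D)\le R_{\mathcal V}(D)\le\sqrt{1+\beta^2}+2\kappa\eta.$$

**Proof.** Let $y=(z,\zeta)$ be the solution. Since $0\in S$,
$$\|y\|^2\le\langle F(y)-F(0),y\rangle\le-\langle F(0),y\rangle\le\|y\|+K,$$
so $\|y\|\le1+3\kappa$. If $\zeta<\eta$, then $(e_0,\eta)$ is a feasible direction at $y$. This gives the contradiction
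$$0\le\langle F(y),(e_0,\eta)\rangle\le-K+\sqrt2\,\kappa(1+3\kappa)<0.$$
Hence $y=(t,u,v,\eta)$ with $(t,u,v)\in T$.

Assume (N). If $t=1$, then $v=0$ and $\|y\|\le\sqrt{1+\beta^2}+2\eta$. If $t>1$, compare $y$ with $y'=(1,u/t,0,\eta)\in S$. We have
$$y-y'=(1-1/t)(y+d),\qquad d=\Big(0,0,\frac v{t-1},-\eta\Big),\qquad\|d\|\le2\eta.$$
The last coordinate of $y+d$ vanishes, so $\langle F(0),y+d\rangle\ge-t\ge-\|y\|$. Thus
$$0\ge\langle F(y),y+d\rangle\ge-\|y\|+\|y\|^2-2\kappa\eta\|y\|,$$
and $\|y\|\le1+2\kappa\eta$. ∎

If $G$ is admissible and $G(0)=-f_0$, then
$$\hat G(z,\zeta)=(G(z),\ \zeta-K/\eta)$$
is admissible and has data (5). By Lemma 2, its solution is $(z^*,\eta)$, where $z^*$ solves the *VIP* for $G$ on $T$. The next lemma locates $z^*$.

**Lemma 3** Let ξ be a unit vector with $(1-\eta)\gamma\xi\in Q$. Let
$$y=(t,u,\gamma(t-1)\xi),\qquad g=\nu(\gamma e_0-\xi),$$
where $t\ge1$, $u\in tU$ and $\nu\ge0$. Then
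$$\|z^*-y\|\le\|G(y)-g\|+(\kappa+1)\eta\|y\|+\sqrt{\eta\|g\|\|y\|}.$$

**Proof.** Since $Q\subseteq\gamma\mathbb B$, every $z'=(t',u',v')\in T$ satisfies
$$\langle g,z'-y\rangle=\nu\big[\gamma(t'-1)-\langle\xi,v'\rangle\big]\ge0.$$
Multiplying the last block of $y$ by $1-\eta$ gives $y'\in T$ with $\|y'-y\|\le\eta\|y\|$. Hence
$$\|y'-z^*\|^2\le\langle G(y'),y'-z^*\rangle\le\|G(y')-g\|\|y'-z^*\|+\eta\|g\|\|y\|.$$
It follows that $\|y'-z^*\|\le\|G(y')-g\|+\sqrt{\eta\|g\|\|y\|}$. The Lipschitz continuity of $G$ and the triangle inequality finish the proof. ∎

Below, η is a small fixed constant, and the constants in $O(\cdot)$ depend only on κ and $k$.

**Theorem 3** If P ≠ NP, then
$$\kappa\le\rho_0(\mathcal Z)\le\kappa+1,\qquad\rho_0(\mathcal V)=r_{\mathcal V},\qquad\rho_0(\mathcal G)=r_{\mathcal G}.$$

**Proof.** Theorem 1 gives the upper bounds. For the lower bounds, use Lemma 1 with $\ell=1$. In case (Y), put $\xi=\xi_1$. We write vectors and matrices in the basis $(e_0,\xi)$, and extend the matrices by the identity on the orthogonal complement. The matrix
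$$M_{\mathcal V}=\begin{pmatrix}1&s\\-s&1\end{pmatrix}$$
is admissible for $\mathcal V$.

*The class $\mathcal Z$.* Take $\gamma=\kappa$. In place of (5), use the data
$$S(0)=\{(t,v)\mid t\le1,\ v\in Q\},\qquad F(0)=-\kappa^2e_0,\qquad e_0=(1,0).$$
Whatever the nonlinear constraints may be, the solution $y=(t,v)$ lies in $S(0)$ and satisfies $\|y\|^2\le-\langle F(0),y\rangle=\kappa^2t$. So $0\le t\le1$, and $R_{\mathcal Z}(D)\le1+\eta$ in case (N).

In case (Y), the point $y=(1,s)$ lies in $S(0)$ once $s\le(1-\eta)\kappa$. It is a zero of $M_{\mathcal V}z-\kappa^2e_0$. Using this mapping with the affine constraints gives $R_{\mathcal Z}(D)\ge\|y\|=\kappa$.

An estimator with factor $a<\kappa$ outputs at most $a(1+\eta)$ in case (N) and at least κ in case (Y). For small η it separates the two cases, which implies P = NP.

*The classes $\mathcal V$ and $\mathcal G$.* Use (5) with no $u$-block, $\beta=0$ and $f_0=e_0$. In case (N), Lemma 2 gives $R_{\mathcal C}(D)\le1+2\kappa\eta$. It suffices to find $\gamma>0$, an admissible matrix $M$ and a point $y=(t,v)$ with $t>1$, all depending only on κ, such that
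$$v=\gamma(t-1),\qquad My-e_0=v(\gamma,-1),\qquad\|y\|=r_{\mathcal C}.\tag6$$
Indeed, Lemma 3 with $G(z)=Mz-e_0$ then gives $R_{\mathcal C}(D)\ge r_{\mathcal C}-O(\sqrt\eta)$ in case (Y), and we conclude as before.

For $\mathcal V$, write $r=r_{\mathcal V}$, so that $s=r-1/r$. Take
$$\gamma=r,\qquad M=M_{\mathcal V},\qquad y=\frac r{r^2+1}\,(2r,\ r^2-1).$$
Then $\|y\|=r$, $t-1=v/r$, $t+sv-1=rv$ and $v-st=-v$. These identities give (6).

For $\mathcal G$, take
$$\gamma=\sqrt{\mu+3},\qquad\tau=\frac\mu{2(\mu+4)},\qquad y=(1+\tau,\ \gamma\tau),\qquad d=\tau(\gamma^2-1,\ -2\gamma).$$
Since $(\gamma^2+1)\tau=\mu/2$, we obtain
$$\|d\|=\mu/2,\qquad\langle d,y\rangle=\mu/4,\qquad\|y\|^2=1+\mu/4=r_{\mathcal G}^2.$$
The symmetric matrix $M=I+(4/\mu)dd^T$ has eigenvalues 1 and κ. Moreover $My=y+d=(1+\gamma^2\tau,\ -\gamma\tau)$, so (6) holds. ∎

We next allow further evaluations. The benchmark is still $R_{\mathcal C}(D)$, which uses none of them.

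**Theorem 4** If P ≠ NP, then for every $k\ge1$,
$$\rho_k(\mathcal V)\ge\Big[1-\Big(\frac{\kappa-1}{\kappa+1}\Big)^{k+2}\Big]^{-1},\qquad\rho_k(\mathcal G)\ge\Big[1-\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k+3}\Big]^{-1}.$$

**Proof.** We treat both classes together, with the following constants.

| Class | σ | $q$ | $N$ | Identity |
|---|---|---|---|---|
| $\mathcal V$ | $s/2$ | $\sqrt{(\kappa-1)/(\kappa+1)}$ | $2k+4$ | $\sigma(q^{-1}-q)=1$ |
| $\mathcal G$ | $\mu/4$ | $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ | $2k+3$ | $\sigma(q^{-1}+q)=1+2\sigma$ |

Put
$$t=\frac1{1-q^N},\qquad\gamma=q^{k+1-N},\qquad\beta^2=\sum_{j=1}^kq^{2j}.$$
Suppose that a $k$-estimator has factor $a<t$. Take $Q$ from Lemma 1 with $\ell\ge k/\eta^2$, and run the estimator on (5) with $U\subset\mathbb R^{2k}$ and $f_0=0$. We may assume that it makes exactly $k$ queries $(z^j,\zeta^j)$.

*Answering the queries.* For orthonormal $e_0,e_1,\dots$ and $0\le\sigma_i\le\sigma$, define
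$$M_j=I+\sum_{i=1}^j\sigma_i(e_{i-1}e_i^T-e_ie_{i-1}^T)\qquad\text{in }\mathcal V,$$
$$M_j=(1+2\sigma)I-\sigma e_0e_0^T-\sum_{i=1}^j\sigma_i(e_{i-1}e_i^T+e_ie_{i-1}^T)\qquad\text{in }\mathcal G.$$
These matrices are admissible. In the first, the skew part has norm at most $2\sigma=s$. In the second, Gershgorin's theorem places the eigenvalues in $[1,1+4\sigma]=[1,\kappa]$.

At query $j$, choose a nonzero rational vector in the $u$-block orthogonal to $e_1,\dots,e_{j-1}$ and $z^1,\dots,z^j$. There are at most $2k-1$ conditions, so Gaussian elimination finds one. Let $e_j$ be its normalization. By approximating a square root, choose $\sigma_j\in[(1-\eta)\sigma,\sigma]$ so that $\sigma_je_{j-1}e_j^T$ is rational. Answer according to $\hat G$ with $G(z)=M_jz$.

For $i>j$, both $e_{i-1}$ and $e_i$ are orthogonal to $z^j$. Hence $M_kz^j=M_jz^j$ for every $j$. In $\mathcal G$, the values of the potentials $\frac12\langle M_jz,z\rangle+\frac12\zeta^2-K\zeta/\eta$ agree for the same reason. So all answers come from the single admissible matrix $M_k$. The simulation takes polynomial time, since $k$ is fixed.

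*Case (N).* By Lemma 2, the output is at most
$$a\big(\sqrt{1+\beta^2}+2\kappa\eta\big).\tag7$$

*Case (Y).* Let Π be the orthogonal projection on the span of the $v$-blocks of the queries. Since $\sum_i\|\Pi\xi_i\|^2\le k$, some $\xi=\xi_i$ has $\|\Pi\xi\|\le\eta$. Let $e_{k+1}$ be the normalization of $\xi-\Pi\xi$, so that $\|e_{k+1}-\xi\|\le2\eta$. Put $\sigma_{k+1}=\sigma$ and
$$M=M_{k+1}\ \text{ in }\mathcal V,\qquad M=M_{k+1}-\sigma e_{k+1}e_{k+1}^T\ \text{ in }\mathcal G.$$
This matrix is admissible by the same arguments as before. It agrees with every answer, because $e_k$ and $e_{k+1}$ are orthogonal to every $z^j$. So the output must bound the error for $G(z)=Mz$. The simulation never has to compute $M$.

Let $M^\circ$ be obtained from $M$ by replacing every $\sigma_i$ by σ and $e_{k+1}$ by ξ. Then $\|M-M^\circ\|=O(\eta)$. Set
$$y=t\Big(\sum_{j=0}^kq^je_j+q^{k+1}\xi\Big).$$
Its $u$-block has norm $t\beta$ and so lies in $tU$. Its $v$-block is $\gamma(t-1)\xi$, because $t-1=tq^N$.

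By the identities in the table, the coordinates of $M^\circ y$ along $e_1,\dots,e_k$ vanish. The remaining two coordinates give
$$M^\circ y=t\sigma\big(q^{-1}e_0-q^{k+2}\xi\big)\qquad\text{in }\mathcal V,$$
$$M^\circ y=t\sigma(1-q)\big(q^{-1}e_0-q^{k+1}\xi\big)\qquad\text{in }\mathcal G.$$
In both cases $g=M^\circ y$ is a positive multiple of $\gamma e_0-\xi$. Lemma 3 yields $\|z^*-y\|=O(\sqrt\eta)$, so the output is at least
$$\|y\|-O(\sqrt\eta)\ge t\sqrt{1+\beta^2}-O(\sqrt\eta).\tag8$$

Since $a<t$, (8) exceeds (7) for a sufficiently small fixed η. The estimator then separates (Y) from (N) in polynomial time, and P = NP. ∎

**Corollary 1** Suppose P ≠ NP.

1) For $k\ge1$,
$$\max\Big\{1,\frac{\kappa+1}{2k+4}\Big\}\le\rho_k(\mathcal V)\le1+\frac{20\kappa}k,$$
$$\max\Big\{1,\frac{\sqrt\kappa+1}{4k+6}\Big\}\le\rho_k(\mathcal G)\le1+\frac{2\sqrt\kappa}{k+1}.$$

2) Let $0<\varepsilon<1$ and $k\ge1$. A $k$-estimator for $\mathcal V$ with factor $1+\varepsilon$ exists if $k>10\kappa\ln(1+2/\varepsilon)$, and exists only if $k\ge\frac{\kappa-1}2\ln(1/\varepsilon)-2$.

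**Proof.** The upper bounds and the existence statement follow from Theorem 2. For the lower bounds in 1), apply $1-\theta^j\le j(1-\theta)$ in Theorem 4. In 2), Theorem 4 forces $\big(\frac{\kappa-1}{\kappa+1}\big)^{k+2}\le\varepsilon$, and $\ln\frac{\kappa+1}{\kappa-1}\le\frac2{\kappa-1}$. ∎

## 4. Conclusion

Unless P = NP, a multiple of the step length of one trust region subproblem has the best factor among deterministic polynomial-time error bounds that use only the data at $x$. This holds exactly in the classes $\mathcal V$ and $\mathcal G$, and up to an additive 1 in the class of [1]. In $\mathcal V$, for $\kappa\ge2$ and small ε, coming within a factor $1+\varepsilon$ of the bound that the first evaluation already determines takes $\Theta(\kappa\log(1/\varepsilon))$ further evaluations. That many suffice, in order, to reduce the error itself by the factor ε.

We have not determined the exact value of $\rho_0(\mathcal Z)$ or the leading constants for $k\ge1$, and we have not treated randomized estimators.

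## References

[1] W. Zhao, J. Huang, A global error bound for the feasible solution of variational inequality problems, published online 1 Sep. 2012.

[2] J.-S. Pang, Mathematics of Operations Research **12**, 474 (1987).

[3] K.D. Pham, N.M. Bui, Optimization Letters **12**, 971 (2018).

[4] K. Taji, M. Fukushima, SIAM Journal on Optimization **6**, 704 (1996).

[5] Z. Wei, M. Théra, J.-C. Yao, Complexity of error bounds for systems of linear inequalities, arXiv:2509.20814.

[6] A.S. Nemirovsky, Journal of Complexity **8**, 153 (1992).

[7] Y. Drori, A. Taylor, On the oracle complexity of smooth strongly convex minimization, arXiv:2101.09740.

[8] C.H. Papadimitriou, J.N. Tsitsiklis, SIAM Journal on Control and Optimization **24**, 639 (1986).

[9] M. Bellare, P. Rogaway, Mathematical Programming **69**, 429 (1995).

[10] A. Brieden, Discrete & Computational Geometry **28**, 201 (2002).

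[11] M.K. Kozlov, S.P. Tarasov, L.G. Khachiyan, USSR Computational Mathematics and Mathematical Physics **20**(5), 223 (1980).

[12] P. Tseng, SIAM Journal on Control and Optimization **38**, 431 (2000).

[13] Yu. Nesterov, Mathematical Programming **103**, 127 (2005).

[14] A.B. Taylor, J.M. Hendrickx, F. Glineur, Mathematical Programming **161**, 307 (2017).

[15] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Journal of the ACM **45**, 501 (1998).

[16] R. Raz, SIAM Journal on Computing **27**, 763 (1998).
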